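\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ident}{\mathbf{I}}
\newcommand{\Xp}{\widetilde{X}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\nulls}{\mathcal{H}_0}
\newcommand{\cand}{\mathcal{T}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\flip}{flip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vect}{vec}

\title{A short proof of FDR control for group-sparse\\ and multitask knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dai and Barber that group knockoff+ controls the group false discovery rate, and that the group knockoff controls its modified form. Changing the sign of one selected statistic moves the ``$+1$'' in the threshold rule from the numerator to the denominator. As a result, each error rate is exactly the expectation of a ratio that is at most the target level by definition. The proof uses no martingale, no conditioning, and no comparison between leave-one-out thresholds. Its only probabilistic input is that a reflection preserves the law of the noise, so it also covers multitask regression without a whitening step.
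\end{abstract}

\section{Introduction}

When the features in a regression come in groups, it is natural to count discoveries, and false discoveries, by group. Dai and Barber \cite{DB} adapted the knockoff filter of Barber and Cand\`es \cite{BC} to this setting and showed that it controls the false discovery rate (FDR) at the group level. The filter estimates the number of false discoveries by counting large negative statistics. This is easy to justify at a fixed threshold; the difficulty is that the threshold is chosen from the same statistics. Existing proofs deal with this by optional stopping \cite{BC} or by comparing a family of leave-one-out thresholds \cite{BCS}. In this note, we show that one explicit second threshold is enough: the false discovery proportion at the original threshold has the same mean as a ratio of counts at the second one, and that ratio never exceeds the target level. This gives a self-contained proof of both parts of the main theorem of \cite{DB}, under the original assumptions, and of its multitask counterpart.

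\section{Background}

We first fix the models and the method, and then describe the earlier proofs.

\subsection{Group-sparse and multitask regression}

In the group-sparse model,
\[
y=X\beta+z,\qquad z\sim\mathcal{N}(0,\sigma^2\ident_n),
\]
where $X\in\R^{n\times p}$ is fixed, with columns $X_1,\dots,X_p$, and $G_1,\dots,G_m$ is a partition of $\{1,\dots,p\}$. The set of null groups is $\nulls=\{i:\beta_{G_i}=0\}$.

In the multitask model, $Y=XB+E\in\R^{n\times r}$, where the rows of $E$ are independent $\mathcal{N}(0,\Omega)$ vectors and $\Omega$ is unknown. Stacking columns gives
\begin{equation}\label{eq:multitask}
\vect(Y)=(\ident_r\otimes X)\vect(B)+\vect(E),\qquad \vect(E)\sim\mathcal{N}(0,\Omega\otimes\ident_n).
\end{equation}
This is a group-sparse model with correlated noise and one group $G_j=\{j,j+p,\dots,j+(r-1)p\}$ for each row of $B$.

\subsection{Group error rates}

Fix a target level $q>0$. For a selected set $\Sh\subseteq\{1,\dots,m\}$, the two error rates of interest are
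\[
\mathrm{FDR}_{\mathrm{group}}=\EE{\frac{|\Sh\cap\nulls|}{|\Sh|\vee1}},\qquad
\mathrm{mFDR}_{\mathrm{group}}=\EE{\frac{|\Sh\cap\nulls|}{|\Sh|+q^{-1}}}.
\]

\subsection{The group knockoff filter}

The method of \cite{DB} starts from a fixed matrix $\Xp\in\R^{n\times p}$ with
\begin{equation}\label{eq:knockoff}
\Xp^\top\Xp=X^\top X,\qquad \Xp^\top X=X^\top X-S,
\end{equation}
where $S$ is symmetric positive semidefinite and $S_{jk}=0$ whenever $j$ and $k$ lie in different groups. Write $A=[X\ \Xp]$, and let $A_{\mathrm{swap}(i)}$ be $A$ with the columns $X_j$ and $\Xp_j$ exchanged for every $j\in G_i$. Let $\flip_i:\R^m\to\R^m$ change the sign of coordinate $i$. The groups are scored by a statistic $W=w(A,y)\in\R^m$ with the following two properties.

\begin{definition}[Sufficiency]
The function $w$ depends on its arguments $(A,y)$ only through $A^\top A$ and $A^\top y$.
\end{definition}

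\begin{definition}[Group-antisymmetry]
For every $i$, $w(A_{\mathrm{swap}(i)},y)=\flip_i w(A,y)$.
\end{definition}

The main example is $W_i=(\lambda_i\vee\widetilde\lambda_i)\sign(\lambda_i-\widetilde\lambda_i)$, where $\lambda_i$ and $\widetilde\lambda_i$ are the penalty levels at which group $i$ and its knockoff enter the group lasso path \cite{YL} for $(A,y)$.\footnote{Up to the constant $\|y\|_2^2$, the group lasso objective is determined by $A^\top A$ and $A^\top y$, and a swap only exchanges two blocks of coefficients. This gives both properties, if we take the minimizer of least Euclidean norm when there is more than one.}

To select groups, count the large positive and large negative scores,
\[
P(t)=\#\{i:W_i\ge t\},\qquad N(t)=\#\{i:W_i\le-t\}.
\]
For $t>0$ these counts change only at the candidate thresholds $\cand=\{|W_i|:W_i\ne0\}$. The filter reports $\Sh=\{i:W_i\ge T\}$, where
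\begin{equation}\label{eq:filter}
T=\min\left\{t\in\cand:\frac{c+N(t)}{P(t)\vee1}\le q\right\},
\end{equation}
with $c=0$ for the group knockoff and $c=1$ for group knockoff+. Throughout, $\min\emptyset=\infty$, $P(\infty)=N(\infty)=0$, and $0/0=0$. Ties and zeros among the scores are allowed. (The variant that also admits $t=0$ is covered at the end of Section~\ref{sec:theory}.)

\subsection{Earlier proofs}\label{sec:earlier}

Dai and Barber state that the null scores have independent fair signs, and refer to \cite{BC} for the argument. That argument bounds the false discovery proportion by $q$ times
\begin{equation}\label{eq:oldratio}
\frac{\#\{i\in\nulls:W_i\ge T\}}{1+\#\{i\in\nulls:W_i\le-T\}}.
\end{equation}
It then shows that \eqref{eq:oldratio} has mean at most one, using a reverse supermartingale, optional stopping, and a binomial calculation; see \cite{Hem} for a recent exposition.

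The simplest earlier proof we know, and the closest to ours, is the leave-one-out proof of Barber, Cand\`es and Samworth \cite{BCS}, which is also the one used in recent work such as \cite{Zha}. It too bounds the mean of \eqref{eq:oldratio}. For each null $i$, it defines a threshold $T_i$ by replacing $W_i$ with $|W_i|$, rewrites the $i$th term so that its denominator does not involve the sign of $W_i$, and reverses that sign conditionally on everything else. A separate comparison lemma \cite[Lemma~6]{BCS} then shows that the relevant $T_i$ coincide, so that the terms can be summed.

We take from \cite{BCS} the idea of reversing one sign at a time, which descends from leave-one-out proofs for the Benjamini--Hochberg procedure (e.g.\ \cite{FZ}). Soloff \cite{Sol} uses a single flip followed by a deterministic bound for a different filter and error rate, the boundary FDR; see also \cite{XW}. A chain of inequalities shaped like our \eqref{eq:main}, but with the same threshold throughout, appears for multiple knockoffs in \cite{HH}. For the present filter the threshold has to change (Section~\ref{sec:example}). To our knowledge, the second threshold \eqref{eq:Tstar} and the resulting identity are new.

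The sign symmetry itself is due to \cite{BC,DB}, and we prove the one case that we need. The orthogonality relations behind our reflection are standard \cite{BC2,LF}, and Lei and Bickel \cite{LB} point out that fixed-design knockoffs rest on rotational invariance of the noise.

\section{FDR control for group sparsity}

The proof has two deterministic ingredients, one for each step of the method: a reflection for the knockoff construction, and a second threshold for the filter.

\subsection{Reflection construction}\label{sec:reflection}

Fix a group $i$, and let $V=\mathrm{span}\{X_j-\Xp_j:j\in G_i\}$. Let $H$ be the symmetric orthogonal matrix that negates $V$ and fixes $V^\perp$. By \eqref{eq:knockoff},
\[
(X-\Xp)^\top X=S,\qquad (X-\Xp)^\top\Xp=-S.
\]
Hence $V^\perp$ contains every sum $X_j+\Xp_j$ and, by the block structure of $S$, every column $X_k$ or $\Xp_k$ with $k\notin G_i$. So $H$ fixes the columns outside the group. For $j\in G_i$ it fixes $X_j+\Xp_j$ and negates $X_j-\Xp_j$, which means that it exchanges $X_j$ and $\Xp_j$. Thus
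\begin{equation}\label{eq:swap}
HA=A_{\mathrm{swap}(i)}.
\end{equation}

\subsection{Filter step}

Set $a=0$ for group knockoff+ and $a=q^{-1}$ for the group knockoff. Since $c=1-qa$, both versions of \eqref{eq:filter} read
\begin{equation}\label{eq:T}
T=\min\left\{t\in\cand:\frac{1+N(t)}{(P(t)\vee1)+a}\le q\right\}.
\end{equation}
Define a second threshold, used only in the proof, by moving the $1$ to the denominator:
\begin{equation}\label{eq:Tstar}
T_*=\min\left\{t\in\cand:\frac{N(t)}{1+P(t)+a}\le q\right\}.
\end{equation}

\begin{lemma}\label{lem:flip}
Take any $W\in\R^m$ and any $i$, and let primes denote quantities computed from $W'=\flip_iW$. Then
\[
\frac{\one{W_i\ge T}}{P(T)+a}=\frac{\one{W'_i\le-T'_*}}{1+P'(T'_*)+a}.
\]
\end{lemma}

\begin{proof}
The vectors $W$ and $W'$ have the same candidate thresholds. At any candidate $t\le W_i$, the flip moves group $i$ from the positive count to the negative count, so
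\[
1+N(t)=N'(t),\qquad P(t)=1+P'(t)\ge1.
\]
Such a $t$ therefore passes the test in \eqref{eq:T} for $W$ if and only if it passes the test in \eqref{eq:Tstar} for $W'$. If no candidate $t\le W_i$ passes, both indicators are zero. Otherwise the smallest one that passes is both $T$ and $T'_*$, so both indicators are one and the denominators agree.
\end{proof}

\subsection{Theoretical results}\label{sec:theory}

We can now prove the main theorem of Dai and Barber \cite[Theorem~1]{DB}.

\begin{theorem}\label{thm:main}
In the group-sparse model, let $\Xp$ satisfy \eqref{eq:knockoff}, and let $W$ satisfy sufficiency and group-antisymmetry. Then $\mathrm{mFDR}_{\mathrm{group}}\le q$ for the group knockoff, and $\mathrm{FDR}_{\mathrm{group}}\le q$ for group knockoff+.
\end{theorem}

The model enters only through the following fact.

\begin{lemma}\label{lem:sym}
If $i\in\nulls$, then $\flip_iW\eqd W$.
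\end{lemma}

\begin{proof}
Let $H$ be as in \eqref{eq:swap}. Since $X\beta$ is a combination of columns outside $G_i$, it is fixed by $H$. Also $Hz\eqd z$, and so $Hy\eqd y$. The pairs $(HA,y)$ and $(A,Hy)$ have the same Gram matrix $A^\top A$ and the same inner products $A^\top Hy$. By group-antisymmetry and then sufficiency,
\[
\flip_iW=w(HA,y)=w(A,Hy)\eqd w(A,y)=W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each null $i$, take expectations in Lemma~\ref{lem:flip} and use Lemma~\ref{lem:sym} to remove the primes. For either procedure, the error rate is then
\begin{equation}\label{eq:main}
\sum_{i\in\nulls}\EE{\frac{\one{W_i\ge T}}{P(T)+a}}
=\sum_{i\in\nulls}\EE{\frac{\one{W_i\le-T_*}}{1+P(T_*)+a}}
\le\EE{\frac{N(T_*)}{1+P(T_*)+a}}\le q.
\end{equation}
The last ratio is at most $q$ by the definition of $T_*$, and is zero if $T_*=\infty$.
\end{proof}

\begin{remark}[Admitting the threshold zero]
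As usual, we excluded $t=0$, so that a group with score zero is never selected. The wording in \cite{DB} allows $t\ge0$, and the theorem holds under that reading as well. Add $0$ to $\cand$ in both \eqref{eq:T} and \eqref{eq:Tstar}. Lemma~\ref{lem:flip} and its proof are unchanged when $W_i\ne0$, a condition that the flip preserves. Applying the two lemmas on that event, we find that the error rate is the expectation of
\[
\frac{\#\{i\in\nulls:W_i\le-T_*,\ W_i\ne0\}}{1+P(T_*)+a}
+\one{T=0}\,\frac{\#\{i\in\nulls:W_i=0\}}{P(0)+a}.
\]
If the second term vanishes, the sum is at most $q$ as before. Otherwise $T=0$ and $P(0)\ge1$, so $1+N(0)\le q(P(0)+a)$. Then $T_*=0$ too, and the sum is at most $N(0)/(P(0)+a)\le q$.
\end{remark}

\section{FDR control for multitask learning}

The multitask knockoff takes an ordinary knockoff matrix $\Xp$ for $X$, meaning that \eqref{eq:knockoff} holds with $S$ diagonal. It then runs the group filter on the model \eqref{eq:multitask} with $A=[\ident_r\otimes X\ \ \ident_r\otimes\Xp]$. Its guarantee \cite[Theorem~2]{DB} was originally proved by whitening the noise and checking that sufficiency and the null groups are preserved. With the reflection, these steps are not needed.

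\begin{theorem}
In the multitask model with any covariance matrix $\Omega$, singular or not, let $W$ satisfy sufficiency and group-antisymmetry. Then $\mathrm{mFDR}_{\mathrm{group}}\le q$ for the multitask knockoff, and $\mathrm{FDR}_{\mathrm{group}}\le q$ for multitask knockoff+.
\end{theorem}

\begin{proof}
Fix a null group $j$. Section~\ref{sec:reflection}, applied to $[X\ \Xp]$ with singleton groups, gives a reflection $H$ of $\R^n$ that exchanges $X_j$ with $\Xp_j$ and fixes the other columns. Then $\ident_r\otimes H$ is symmetric and orthogonal, and maps $A$ to $A_{\mathrm{swap}(j)}$. It also preserves the law of the Gaussian noise, since
\[
(\ident_r\otimes H)(\Omega\otimes\ident_n)(\ident_r\otimes H)=\Omega\otimes H^2=\Omega\otimes\ident_n.
\]
The proof of Lemma~\ref{lem:sym} uses only these properties. Hence $\flip_jW\eqd W$, and \eqref{eq:main} applies.
\end{proof}

\section{A worked example}\label{sec:example}

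To illustrate the equality in \eqref{eq:main}, run group knockoff+ at $q=1/2$ on three null groups with $(|W_1|,|W_2|,|W_3|)=(3,2,1)$. The eight sign patterns are equally likely.
\begin{center}
\begin{tabular}{ccccc}
\hline
Signs & $T$ & False discovery proportion & $T_*$ & $N(T_*)/(1+P(T_*))$\\
\hline
${+}{+}{+}$ & $1$ & $1$ & $1$ & $0$\\
${+}{+}{-}$ & $2$ & $1$ & $1$ & $1/3$\\
${+}{-}{+}$ or ${-}{+}{+}$ & $\infty$ & $0$ & $1$ & $1/3$\\
${+}{-}{-}$ or ${-}{+}{-}$ & $\infty$ & $0$ & $2$ & $1/2$\\
${-}{-}{+}$ or ${-}{-}{-}$ & $\infty$ & $0$ & $\infty$ & $0$\\
\hline
\end{tabular}
\end{center}
The third and fifth columns both have mean $1/4$, but only the fifth is always at most $q$. In contrast, $N(T)=0$ for every pattern, so counting negative scores at the original threshold would give mean zero.

\section{Discussion}

We have derived the guarantees for group and multitask knockoffs from one reflection and one counting identity. Compared with the leave-one-out proof, we do not need the intermediate ratio \eqref{eq:oldratio}, the conditioning, or the comparison lemma. The thresholds $T_i$ that contribute in that proof are all equal to $T_*$, by Lemma~\ref{lem:flip}, so once $T_*$ is written down there is nothing left to compare.

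The argument also gives slightly more than the original statement. Theorem~\ref{thm:main} holds for any spherically symmetric noise, since normality was used only to obtain $Hz\eqd z$. Moreover, the first step of \eqref{eq:main} is an exact formula, which for group knockoff+ reads
\[
\mathrm{FDR}_{\mathrm{group}}=\EE{\frac{\#\{i\in\nulls:W_i\le-T_*\}}{1+\#\{i:W_i\ge T_*\}}}.
\]
The gap between the FDR and $q$ therefore has exactly two sources: non-null groups with $W_i\le-T_*$, and the amount by which $N(T_*)/(1+P(T_*))$ falls short of $q$. It would be interesting to know whether this formula can be used to recover some of that gap as power.

\end{document}
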